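# The mesh dependence of perturbation bounds for the extended vertical linear complementarity problem from uniformly elliptic HJB equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the extended vertical linear complementarity problem (EVLCP) given by a monotone difference scheme, with fixed stencil and mesh size $h$, for a uniformly elliptic Hamilton–Jacobi–Bellman equation on the unit cube of $\mathbb R^d$ with zero boundary values. The data are bounded, and no continuity is assumed. We prove that a perturbation of size $\epsilon$ of the coefficients, within this class, changes the solution by at most $C\epsilon h^{-2d/(2d+1)}$ in the maximum norm. For the five-point scheme in the plane, the bound is $C\epsilon$. For $d\ge3$, no smaller exponent is valid for all ellipticity constants: given $0<\theta<2d/(2d+1)$, there is an ellipticity constant for which the worst-case change in the standard $(2d+1)$-point scheme is at least a constant multiple of $\min\{1,\epsilon h^{-\theta}\}$.

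## 1 Introduction

Given $\mathbf M=(M_0,\dots,M_k)$ and $\mathbf q=(q_0,\dots,q_k)$ with $M_i\in\mathbb R^{n\times n}$ and $q_i\in\mathbb R^n$, the extended vertical linear complementarity problem EVLCP $(\mathbf M,\mathbf q)$ asks for $u\in\mathbb R^n$ with
$$\min\{M_0u+q_0,\dots,M_ku+q_k\}=0. \tag{1.1}$$
It is uniquely solvable for every $\mathbf q$ exactly when $\mathbf M$ has the row $\mathcal W$-property [8]. Equivalently, $\sum_iD_iM_i$ is nonsingular for all nonnegative diagonal matrices $D_i$ with sum $I$ [16, Lemma 2.2].

Extending the work of Chen and Xiang [7], Wu, Li and Wang introduced the constants $\alpha_i(\mathbf M)=\max\|(\sum_lD_lM_l)^{-1}D_i\|$, where the maximum is over these diagonal matrices, and obtained the following bound.

**Lemma 1.1** (Lemma 3.1 and (4.2) of [16]). *Let $\mathbf M$ have the row $\mathcal W$-property and let $\eta=\sum_i\alpha_i(\mathbf M)\|\tilde M_i-M_i\|<1$. Then $\tilde{\mathbf M}$ has this property, and the solutions $u$ of EVLCP $(\mathbf M,\mathbf q)$ and $\tilde u$ of EVLCP $(\tilde{\mathbf M},\tilde{\mathbf q})$ satisfy*
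$$\|u-\tilde u\|\le\frac1{1-\eta}\sum_{i=0}^k\alpha_i(\mathbf M)\big(\|\tilde M_i-M_i\|\,\|u\|+\|\tilde q_i-q_i\|\big).$$

The application considered in [16] is the discretized Hamilton–Jacobi–Bellman (HJB) equation, where the computed bounds increase as the mesh is refined. We ask how much growth is unavoidable when the errors lie in the coefficients of the equation.

Let $h=1/N$ with $N\ge2$, and let $\Omega_h=(0,1)^d\cap h\mathbb Z^d$. Vectors are regarded as functions on $\Omega_h$, extended by zero. Fix a finite set $\mathcal E\subset\mathbb Z^d\setminus\{0\}$ containing the unit vectors $e_1,\dots,e_d$, and put
$$\nabla_\xi u(x)=\frac{u(x+h\xi)-u(x)}h,\qquad \Delta_\xi=\frac{\nabla_\xi+\nabla_{-\xi}}h,\qquad \Delta_j=\Delta_{e_j}.$$
By $\mathcal M_h(\Lambda)$ we denote the set of matrices of the form
$$Mu=-Lu+cu,\qquad L=\sum_{\xi\in\mathcal E}a_\xi\Delta_\xi+\sum_{\xi\in\pm\mathcal E}b_\xi\nabla_\xi, \tag{1.2}$$
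where the coefficients are arbitrary grid functions with $\Lambda^{-1}\le a_\xi\le\Lambda$ and $0\le b_\xi,c\le\Lambda$. With blocks in $\mathcal M_h(\Lambda)$, problem (1.1) is a monotone scheme for a uniformly elliptic HJB equation.

A change of size $\epsilon$ in the $a_\xi$ has norm of order $\epsilon h^{-2}$, so Lemma 1.1 gives a bound of that order. Entrywise perturbation theory for $M$-matrices [1] gives the order $\epsilon n\approx\epsilon h^{-d}$. The variance argument used for Markov decision processes [4] gives $\epsilon h^{-1}$ (see Remark 3.1). Mesh-independent estimates such as those of Krylov [10] assume Lipschitz coefficients.

In the negative direction, Nadirashvili [14] and Safonov [15] showed that, for $d\ge3$, different smooth approximations of the same measurable coefficients can lead to different limiting solutions. Recently, Le, Sun and Tran [13] showed that uniform ellipticity gives no interior $W^{1,1}$ estimate for $d\geq3$. These results concern the differential equation and do not determine a rate in $h$. To our knowledge, that rate has not been identified. We prove the following.

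- For every $d$ and $\mathcal E$, a coefficient perturbation of size $\epsilon$ within $\mathcal M_h(\Lambda)$ changes the solution by at most $C\epsilon h^{-2d/(2d+1)}\max_i\|q_i\|_\infty$ (Theorems 3.1 and 3.2).
- For $d=2$ and the five-point stencil, the factor depending on $h$ can be dropped (Theorem 3.3).
- For $d\ge3$ and $0<\theta<2d/(2d+1)$, there is a $\Lambda$ for which a perturbation of size $h^\theta$ can change the solution by an amount of order one. This occurs for the $(2d+1)$-point stencil with a constant right-hand side (Theorem 4.1).

Thus, for $d\ge3$, the number $2d/(2d+1)$ is the least exponent that is valid for all $\Lambda$.

Section 2 collects some lemmas. The upper bounds are proved in Section 3 and the lower bound in Section 4. Section 5 gives two examples, and Section 6 concludes.

We end this section with some notation. From now on $\|\cdot\|$ is the maximum norm, inequalities between vectors are componentwise, and $\|\mathbf q\|=\max_i\|q_i\|$. The all-ones vectors of $\mathbb R^n$ and $\mathbb R^d$ are $e$ and $\mathbf 1$. For $x\in\mathbb R^d$, $|x|$ is the Euclidean norm and $B(x,r)$ is the open ball. We write $\bar\Omega_h=\Omega_h\cup(\Omega_h\pm h\mathcal E)$ and $\operatorname{osc}\phi=\max\phi-\min\phi$. Unless stated otherwise, $C$ depends only on $d$, $\mathcal E$ and $\Lambda$.

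## 2 Some lemmas

**Lemma 2.1.** *Every $M\in\mathcal M_h(\Lambda)$ is nonsingular, with $M^{-1}\ge0$ and $\|M^{-1}\|\le C$. For every function $\phi$ on $\bar\Omega_h$,*
$$M^{-1}(L\phi)\le(\operatorname{osc}\phi)\,e. \tag{2.1}$$
*Every block matrix with blocks in $\mathcal M_h(\Lambda)$ has the row $\mathcal W$-property.*

**Proof.** Let $v$ be the restriction to $\Omega_h$ of the nonnegative function $\max\phi-\phi$. Discarding its exterior values and using $c\ge0$ gives $Mv\ge L\phi$.

For $\phi=\exp(\kappa x_1)$ we have $L\phi\ge(\Lambda^{-1}\kappa^2-C\kappa)\phi\ge1$ on $\Omega_h$ if $\kappa$ is a large constant. The off-diagonal entries of $M$ are nonpositive, so $M$ is a nonsingular $M$-matrix and $M^{-1}e\le Ce$. Now (2.1) follows from $Mv\ge L\phi$. The last assertion holds because $\sum_iD_iM_i\in\mathcal M_h(\Lambda)$. $\Box$

The next lemma is a classical result of Minkowski–Alexandrov type; see [3].

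**Lemma 2.2.** *Let $Y_x$ be finitely many distinct points of $\mathbb R^D$, and let $m_x>0$ with $\sum_xm_x=1$. There are numbers $\phi(x)$, with $\operatorname{osc}\phi\le\max_{x,y}|Y_x-Y_y|_1$, such that each set*
$$K_x=\{p\in[-\tfrac12,\tfrac12]^D:\ \phi(y)-p\cdot Y_y\ge\phi(x)-p\cdot Y_x\ \text{ for all }y\}$$
*has volume $m_x$.*

**Proof.** The function
$$\phi\mapsto\int_{[-1/2,1/2]^D}\max_x\{p\cdot Y_x-\phi(x)\}\,dp+\sum_xm_x\phi(x)$$
is unchanged by adding a constant to $\phi$ and is at least $\sum_xm_x(\phi(x)-\min\phi)$. Hence it has a minimizer. The maximum in the integrand is attained only once for almost every $p$, so the partial derivatives are $m_x-|K_x|$. They vanish at the minimizer. The bound on the oscillation follows because each $K_x$ is nonempty. $\Box$

**Lemma 2.3** (Theorem 1.7.1 of [12], applied repeatedly). *Let $\sum_j\Delta_jv=0$ and $|v|\le1$ at the points of $h\mathbb Z^d$ in an open set. On any compact subset, the difference quotients of $v$ of order at most three are bounded independently of $v$ and of all sufficiently small $h$.*

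For a function $f$ on $\tau\mathbb Z^d$, let $I_\tau f$ be its multilinear interpolant, which is affine in each variable on each lattice cell. Let $\varphi$ be a smooth probability density supported in $(-\delta,\delta)$, where $\delta<\tau/2$. Denote convolution with $\prod_l\varphi(x_l)$ by $S_\delta$, and put $\omega_\tau(t)=\tau\sum_{m\in\mathbb Z}\varphi(t-m\tau)$.

**Lemma 2.4.** *We have $\partial_j^2S_\delta I_\tau f(x)=\omega_\tau(x_j)f_j(x)$, where $f_j(x)$ is a convex combination of the differences $\Delta_jf(p)$ of mesh $\tau$ with $|p-x|_\infty\le2\tau$. If $|p-x|_\infty\le\delta$, the weight of $p$ is at least $1-2d\delta/\tau$.*

**Proof.** With $\psi_0(t)=(1-|t|/\tau)_+$, differentiation gives
$$\partial_j^2S_\delta I_\tau f(x)=\sum_p\tau\Delta_jf(p)\,\varphi(x_j-p_j)\prod_{l\ne j}(\varphi*\psi_0)(x_l-p_l).$$
The lattice translates of $\varphi*\psi_0$ sum to one, and $\varphi*\psi_0\ge1-2\delta/\tau$ on $[-\delta,\delta]$. $\Box$

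## 3 Perturbation bounds

### 3.1 Framework

Put $G(v)=\sum_{\xi\in\pm\mathcal E}|\nabla_\xi v|$ and $H(v)=\sum_{\xi\in\mathcal E}|\Delta_\xi v|$, and define
$$\beta_h=\sup\{\|M^{-1}H(v)\|:\ M\in\mathcal M_h(\Lambda),\ \|Mv\|\le1\}.$$
It is essential that the same matrix occurs twice in this definition.

**Lemma 3.1.** *If $M\in\mathcal M_h(\Lambda)$ and $\|Mv\|\le1$, then $\|v\|+\|Lv\|\le C$ and $M^{-1}(G(v)^2)\le Ce$.*

**Proof.** The first bound follows from Lemma 2.1. For the second, apply (2.1) to $v^2$ and use
$$L(v^2)-2vLv\ge\sum_{\xi\in\mathcal E}a_\xi\big((\nabla_\xi v)^2+(\nabla_{-\xi}v)^2\big).\qquad\Box$$

**Theorem 3.1.** *Let all $M_i$ and $\tilde M_i$ belong to $\mathcal M_h(\Lambda)$. Suppose that, for every $i$, their coefficients $a_\xi$, $b_\xi$ and $c$ differ by at most $\epsilon_a$, $\epsilon_b$ and $\epsilon_c$, respectively. Then the solutions of EVLCP $(\mathbf M,\mathbf q)$ and EVLCP $(\tilde{\mathbf M},\tilde{\mathbf q})$ satisfy*
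$$\|u-\tilde u\|\le\big(\beta_h\epsilon_a+C\epsilon_b+C\epsilon_c\big)\|\mathbf q\|+C\|\tilde{\mathbf q}-\mathbf q\|. \tag{3.1}$$

**Proof.** In each row select an index at which the minimum in (1.1) is attained. These rows form a pair $(M,q)$ with $Mu+q=0$. The same selection from the perturbed data gives $(\tilde M,\tilde q)$ with $\tilde M\tilde u+\tilde q\ge0$. Hence
$$u-\tilde u\le(\tilde M^{-1}-M^{-1})q+\tilde M^{-1}(\tilde q-q).$$
For $0\le t\le1$ let $M(t)=M+t(\tilde M-M)\in\mathcal M_h(\Lambda)$ and $v=M(t)^{-1}q$. Then $dv/dt=-M(t)^{-1}(\tilde M-M)v$, so
$$|dv/dt|\le M(t)^{-1}\big(\epsilon_aH(v)+\epsilon_bG(v)+\epsilon_c|v|\big).$$
By homogeneity, Lemma 3.1 and $G\le1+G^2$, the right side is at most $(\beta_h\epsilon_a+C\epsilon_b+C\epsilon_c)\|q\|e$. Integration bounds $u-\tilde u$ from above. Selecting the rows at which the minimum is attained for $\tilde u$ bounds it from below. $\Box$

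**Remark 3.1.** The bound (3.1) needs no smallness assumption and does not depend on $k$. Since $H\le CG/h$, Lemma 3.1 gives
$$M^{-1}(H(v)^2)\le Ch^{-2}e\qquad\text{if }\|Mv\|\le1. \tag{3.2}$$
The Cauchy–Schwarz inequality then yields $\beta_h\le Ch^{-1}$. This is the variance argument of [4].

### 3.2 Estimations of $\beta_h$

#### 3.2.1 Case 1: any dimension and stencil

We use the geometry behind the discrete Alexandrov maximum principle [11] in dual form, as in [2, Appendix A]. The new point is to apply it in dimension $d+1$, on the graph of the solution.

**Theorem 3.2.** *If $M\in\mathcal M_h(\Lambda)$ and $\|Mv\|\le1$, then*
$$M^{-1}\big(H(v)^{1/(d+1)}\big)\le Ce. \tag{3.3}$$
*Consequently, $\beta_h\le Ch^{-2d/(2d+1)}$.*

**Proof.** Apply Lemma 2.2 with equal masses to the points $Y_x=(x,v(x))\in\mathbb R^{d+1}$, $x\in\bar\Omega_h$. Then $|K_x|\ge h^d/C$ and $\operatorname{osc}\phi\le C$.

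Let $x\in\Omega_h$, $p\in K_x$ and $g_p(y)=\phi(y)-p\cdot Y_y$. Since $|LY|\le C$, we have
$$Lg_p(x)\le\sigma(x):=L\phi(x)+C,$$
and (2.1) gives $M^{-1}\sigma\le Ce$. The function $g_p$ has a minimum at $x$, so all its differences $\nabla_{\pm\xi}g_p(x)$ are nonnegative. Therefore
$$0\le\Delta_\xi g_p(x)\le\Lambda\sigma(x),\qquad0\le\nabla_{e_j}g_p(x)\le\Lambda h\sigma(x). \tag{3.4}$$
Here
$$\Delta_\xi g_p=\Delta_\xi\phi-p_{d+1}\Delta_\xi v,\qquad\nabla_{e_j}g_p=\nabla_{e_j}\phi-p_j-p_{d+1}\nabla_{e_j}v.$$
If $\Delta_\xi v(x)\ne0$, the first inequality in (3.4) confines $p_{d+1}$ to an interval of length $\Lambda\sigma/|\Delta_\xi v|$. For fixed $p_{d+1}$, the second confines each $p_j$ to an interval of length $\Lambda h\sigma$. By Fubini's theorem,
$$|K_x|\,|\Delta_\xi v(x)|\le h^d(\Lambda\sigma(x))^{d+1}.$$
Thus $H(v)^{1/(d+1)}\le C\sigma$, which proves (3.3).

For every $T>0$ we have $H\le T^{d/(d+1)}H^{1/(d+1)}+H^2/T$. By (3.2) and (3.3),
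$$\beta_h\le C\big(T^{d/(d+1)}+h^{-2}T^{-1}\big).$$
Take $T=h^{-2(d+1)/(2d+1)}$. $\Box$

#### 3.2.2 Case 2: the five-point scheme

In the plane we can combine the same geometry with Bernstein's classical estimate of second derivatives [5].

**Theorem 3.3.** *If $d=2$ and $\mathcal E=\{e_1,e_2\}$, then $\beta_h\le C$.*

**Proof.** Let $\|Mv\|\le1$, and write $\|f\|_2^2=h^2\sum_{\Omega_h}f^2$. The function $f=a_{e_1}\Delta_1v+a_{e_2}\Delta_2v$ satisfies $|f|\le C(1+G(v))$ and
$$\frac{f^2}{a_{e_1}a_{e_2}}=\frac{a_{e_1}}{a_{e_2}}(\Delta_1v)^2+\frac{a_{e_2}}{a_{e_1}}(\Delta_2v)^2+2\Delta_1v\,\Delta_2v.$$
The last term has nonnegative sum over $\Omega_h$, because $-\Delta_1$ and $-\Delta_2$ are commuting positive definite matrices. Summation by parts gives $\|G(v)\|_2^2\le C\|v\|_2\|H(v)\|_2$. Hence $\|H(v)\|_2^2\le C(1+\|H(v)\|_2)$, and so $\|H(v)\|_2\le C$.

Apply Lemma 2.2 to $Y_x=x$, $x\in\bar\Omega_h$, with masses proportional to $1+H(v)^2$ on $\Omega_h$ and to $1$ elsewhere. Define $g_p$ and $\sigma$ as before. The second inequality in (3.4) gives
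$$h^2H(v)^2/C\le|K_x|\le(\Lambda h\sigma)^2.$$
Thus $M^{-1}H(v)\le CM^{-1}\sigma\le Ce$. $\Box$

## 4 Lower perturbation bounds

In this section $d\ge3$, $\mathcal E=\{e_1,\dots,e_d\}$, and there are no lower-order terms.

**Theorem 4.1.** *Let $0<\theta<2d/(2d+1)$. There are $\Lambda,c_\theta,h_0>0$, depending only on $d$ and $\theta$, with the following property. For each $h=1/N\le h_0$ there is $M=-\sum_ja_j\Delta_j\in\mathcal M_h(\Lambda)$ such that, for each $0<\epsilon\le1/2$, some $\tilde M=-\sum_j\tilde a_j\Delta_j\in\mathcal M_h(\Lambda)$ satisfies*
$$|\tilde a_j-a_j|\le\epsilon a_j,\qquad\|M^{-1}e-\tilde M^{-1}e\|\ge c_\theta\min\{1,\epsilon h^{-\theta}\}.$$

Taking all blocks equal and $q_i=-e$ gives the same lower bound for the EVLCP with any $k$. The proof occupies the rest of this section.

### 4.1 Amplifiers

Below, $\Delta_j$ always uses the mesh of the lattice under discussion. For weights $a=(a_1,\dots,a_d)\ge0$ and $0<\epsilon<1$, put
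$$U(x)=x_1^2-x_2^2,\qquad L_av=\sum_ja_j\Delta_jv,\qquad L_a^\epsilon v=\sum_ja_j\big(\Delta_jv+\epsilon|\Delta_jv|\big)\ge L_av.$$
The function $t+\epsilon|t|$ is increasing and positively homogeneous. Hence the inequality $L^\epsilon_av(x)\ge0$ is preserved if we multiply $v$ by a positive constant, add a convex function to it, or increase its values at points other than $x$.

An *amplifier* of radius $R\in\mathbb N$ and ratio $\Lambda_0$ is a pair $(a,u)$ on $\mathbb Z^d$ such that
$$0<a_j\le\Lambda_0a_l\ \text{ for all }j,l,\qquad L_au=0,\qquad(a,u)=(\mathbf 1,U)\ \text{ for }|x|\ge R.$$
It has *$\epsilon$-gain* $\gamma>0$ if there is a function $v$ with
$$L^\epsilon_av\ge0\ \ (|x|<2R),\qquad v=u\ \ (|x|\ge2R),\qquad v\ge u+\gamma R^2\ \ (|x|\le R). \tag{4.1}$$

**Lemma 4.1.** *There are $c_0,C_0>0$, depending only on $d$, such that for every sufficiently large odd integer $s$ there are integers $R_0$ and $K$, with $2\le K\le C_0s^{d+1/2}$, and a number $\Lambda_0\geq1$ with the following property. Every amplifier of radius $R\ge R_0$ and ratio $\Lambda_0$ yields one of radius $KR$ and the same ratio. Whenever the first has $\epsilon$-gain $\gamma$, the second has $\epsilon$-gain $c_0\min\{1,s^d\gamma\}$.*

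The following picture motivates the proof but is not used in it. For the random walk with weights $a$, an amplifier acts as a fair coin to which the perturbation gives a bias $\gamma$. We place copies near integer points and let the walk keep a score of its tosses. The score has $s^d$ values, one for each coset of $s\mathbb Z^d$, and running it to either end multiplies the bias by about $s^d$. This takes about $s^{2d}$ tosses. Passing between neighboring cosets costs spatial variance $O(s)$, so a cube of side about $s^{d+1/2}$ suffices.

Such counters go back to Hellman and Cover [9]. Disjoint thin fibres in three dimensions were used for divergence-form equations by Camar-Eddine and Seppecher [6]. An iteration that reproduces a saddle-shaped quadratic on smaller cells is used, for a different purpose, in [13].

### 4.2 A model with several layers

Set
$$J=\frac{s^d-1}2,\quad\ell=\Big\lfloor\frac{J\sqrt s}{5\sqrt d}\Big\rfloor,\quad\ell_1=30d\ell,\quad\ell_2=2\ell_1,\quad\ell_3=10d\ell_2,\quad r=\frac1{8d},\quad\rho=\frac r{40}.$$
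List $\{0,\dots,s-1\}^d$ as $p_{-J},\dots,p_J$ so that consecutive points are lattice neighbors. For $z\in\mathbb Z^d$ define $i(z)$ by $z\in p_{i(z)}+s\mathbb Z^d$, and let
$$\mathcal Z=\{z\in\mathbb Z^d:\ |z|_\infty\le2\ell,\ |i(z)|<J\}.$$
For $z\in\mathcal Z$ put $z^*=z+r\mathbf 1$ and $Q_z=z^*+(-\frac14,\frac14)^d$. We call $z^*+(-\frac r2,\frac r2)^d$ the *core* of $Q_z$.

Let $\psi(t)=t^2$ for $|t|\le\ell$ and $\psi(t)=2\ell|t|-\ell^2$ otherwise. Put $\Psi(x)=s^{-1}\sum_j\psi(x_j)$, and let $\Psi_i$ be its multilinear interpolant on $p_i+s\mathbb Z^d$. Since $0\le\psi''\le2$,
$$0\le\Psi_i(x)-\Psi(x)\le|x-z'|_1\qquad\text{for all }z'\in p_i+s\mathbb Z^d. \tag{4.2}$$
Fix a smooth bounded function $w$, depending only on $d$, with
$$w(y)=8d\big((r\sqrt d/|y|)^d-1\big)\qquad\text{for }|y|\ge\rho/2.$$
Then $w(-r\mathbf 1)=0$, and $w\le-7d$ for $|y|\ge1/4$.

A *layer* $t\in\{*,-J,\dots,J\}$ consists of a set $W_t$ and two functions $u_t,F_t$ defined near its closure.

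- $W_*$ is the union of the cubes $Q_z$ and the exterior region $\{|x|_\infty>3\ell\}$. Near $\bar Q_z$, with $i=i(z)$, set
$$u_*=i+U(x-z^*),$$
$$F_*=J^2-i^2-\Psi(z)-\nabla\Psi(z)\cdot(x-z)-2iU(x-z^*)+w(x-z^*).$$
For the exterior region, with $\mu=J/(3\ell_2^2)$, set
$$u_*=\mu U,\qquad F_*=\tfrac12J^2(3\ell)^d\big(|x|^{-d}-(\sqrt{d+3}\,\ell_2)^{-d}\big).$$
- For $|i|<J$, $W_i$ is $\{|x|_\infty<\ell_1\}$ with all cores and all $z\in\mathcal Z$ with $i(z)=i$ removed. Set $u_i=i$ and $F_i=J^2-i^2-\Psi_i$.
- $W_J$ is $[-2\ell_2,2\ell_2]\times[-\ell_2,\ell_2]^{d-1}$ with its corners and all cores removed. $W_{-J}$ is defined in the same way with the long side in direction 2. Set $u_{\pm J}=\pm J$ and $F_{\pm J}=0$.

Let $1/\tau$ be a large multiple of $32d$. The points of $W_t\cap\tau\mathbb Z^d$ are the *nodes* of layer $t$. Nodes of layer $*$ get the weight $a=\mathbf 1$. Every other node gets a weight $a=e_j$, chosen as follows.

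On the boundary of a core, take $e_j$ tangent to a face containing the node. No coordinate of such a node is an integer. Elsewhere in layer $i$ with $|i|<J$, take $j$ such that $\Psi_i$ has no change of slope in direction $j$ at the node. This is possible because a point with a change of slope in all directions lies in $p_i+s\mathbb Z^d$ and has $|x|_\infty<\ell+s\le2\ell$, so it has been removed. Elsewhere in layers $\pm J$, take $j$ such that $x_j$ is not an extreme coordinate of the box.

An *exit* of layer $t$ is a point $x\pm\tau e_j\notin W_t$, where $x$ is a node with $a_j>0$. There are finitely many exits.

**Lemma 4.2.** *For large $s$ and all sufficiently small $\tau$, the following statements hold.*

*(a) $L_au_t=0$ and $L_aF_t\ge0$ at all nodes outside the balls $B(z^*,\rho)$.*

*(b) For each exit $y$ of layer $t$ there are layers $t',t''\ne t$, possibly equal, and $\pi\in[0,1]$ such that $y+[-\tau,\tau]^d\subset W_{t'}\cap W_{t''}$ and, at $y$,*
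$$u_t=\pi u_{t'}+(1-\pi)u_{t''},\qquad F_t\le\pi F_{t'}+(1-\pi)F_{t''}.$$

**Proof.** For $t\ne*$, both functions are affine along the chosen step. For $t=*$, the Laplacian of $|x|^{-d}$ is $2d|x|^{-d-2}$, and its discretization error is $O(\tau^2|x|^{-d-4})$. This proves (a).

For (b) there are five kinds of exit. In each case the inclusion is immediate from the definitions.

1. *Layer $*$, $y\in\partial Q_z$.* Let $i=i(z)$ and $U_y=U(y-z^*)\in[-1,1]$. Take the layers $i\pm1$ with probabilities $(1\pm U_y)/2$, so that the mean of $u$ is $u_*(y)$. Apply (4.2) with $z'=z+p_{i\pm1}-p_i$ and use $\psi''\le2$ to get
$$\Psi_{i\pm1}(y)\le\Psi(z)+\nabla\Psi(z)\cdot(y-z)+2d.$$
The mean of $(i\pm1)^2$ is $i^2+2iU_y+1$, and $F_{\pm J}\ge-\Psi_{\pm J}$. Since $w(y-z^*)\le-7d$, the mean of $F$ is at least $F_*(y)$.

2. *Layer $*$, $|y|_\infty=3\ell$.* Here $|u_*(y)|\le J/4$. Write $u_*(y)$ as a convex combination of two consecutive integers and take these layers. Each has $|i|\le J/2$ and $\Psi_i(y)\le5d\ell^2/s+ds\le J^2/4$. Thus $F_i(y)\ge J^2/2\ge F_*(y)$.

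3. *Layer $i$, $y=z\in\mathcal Z$ with $i(z)=i$.* Take layer $*$. Both functions agree at $z$, because $U(-r\mathbf 1)=w(-r\mathbf 1)=0$ and $\Psi_i(z)=\Psi(z)$.

4. *Layer $i$ with $|i|<J$, $|y|_\infty=\ell_1$.* Take the layers $\pm J$ with probabilities $(1\pm i/J)/2$. We have $\Psi(y)\ge(60d-1)\ell^2/s\ge J^2$, so $F_i(y)\le0$.

5. *Layer $\pm J$, $y$ a corner.* Take layer $*$, for which $u_*(y)=\pm J$ and $F_*(y)=0$. $\Box$

### 4.3 Reduction to one uniformly elliptic operator

Define
$$Z=\bigcup_{z\in\mathcal Z}\big(z^*+[-\tfrac r4,\tfrac r4]^d\big)\cup\{|x|_\infty\ge3\ell_2\},\qquad O=\bigcup_{z\in\mathcal Z}B(z^*,6\rho)\cup\{|x|>\ell_3/2\}.$$
The set $Z$ is a union of closed cells of $\tau\mathbb Z^d$, and $\bar O\subset\operatorname{int}Z$. The distance from $Z$ to the exits and to the layers $t\ne*$ is at least $r/4$.

For $0<\eta\le1$, consider the three families
$$v_t=u_t+\eta|x|^2,\qquad v_t=-u_t+\eta|x|^2,\qquad v_t=F_t+\eta|x|^2. \tag{4.3}$$
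The next lemma places all layers in one lattice. This is the step that requires $d\ge3$.

**Lemma 4.3.** *There are a mesh $\tau'$ with $\tau/\tau'\in\mathbb N$ and nonzero weights $\hat a(x)\ge0$ on $\tau'\mathbb Z^d$ with the following property. For each family in (4.3) there is a lattice function $\hat v$ such that $\hat v=I_\tau v_*$ on $Z$ and $L_{\hat a}\hat v\ge0$ outside the balls $B(z^*,\rho)$.*

**Proof.** *Separating the layers.* Let $\nu>0$ be a small rational number. Translate layer $t$, with its functions, by $\nu_t\mathbf 1$, where $\nu_*=0$ and $\nu_i=2(i+J+1)\nu$. In each layer, join neighboring nodes by edges. Whenever a step of positive weight leads from a node to an exit, draw only its initial part of length $\tau-\nu$, and call this a *stub*.

A point on a segment of layer $t$ has at least $d-1$ coordinates congruent to $\nu_t$ modulo $\tau$. Since $2(d-1)>d$, different layers do not meet.

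Call a lattice cell of a layer *full* if all its corners are nodes. The free end $p$ of a stub of layer $t$ has no coordinate congruent to the shift of another layer. It also lies inside a lattice edge of layer $t$ that has an end which is not a node. Hence $p$ is on the boundary of no full cell. By Lemma 4.2(b), it is interior to full cells $C'$ and $C''$ of its target layers $t'$ and $t''$.

*Connecting the stubs.* Given a box, an interior point and an order of the directions, form a *tree* as follows. Draw the segment through the point across the box in the first direction. Through its ends draw segments across the box in the second direction, and continue in this way. The segments of the last stage are edges of the box. Interior points of a segment of stage $m$ have exactly $m-1$ extreme coordinates. So distinct segments of trees with the same box and order have disjoint relative interiors.

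Treat the free ends one at a time. Around $p$ choose a rational box $T$ of diameter at most $\nu$, with $p$ in its interior, such that:

- $T$ meets no boundary of a full cell and no existing segment except the stub of $p$;
- the coordinates of its faces are *new*, that is, they differ from all coordinates of ends of existing segments;
- when $p_d$ is written as a convex combination of the lower and upper values of $x_d$ on $T$, the lower weight is within $\nu$ of $\pi$.

Draw a tree from $p$ in $T$ whose first direction is not that of the stub and whose last direction is not 1. It meets the stub only at $p$. From each lower corner of $T$ draw the tree in $C'$, and from each upper corner the tree in $C''$, in the order $1,\dots,d$. The last stages of these trees are existing edges. We check their other stages, say in $C'$.

A segment of stage at most $d-2$ has two fixed new coordinates, so it misses all older segments. A segment of stage $d-1$ has a fixed new coordinate $x_d$, so it can meet only older segments of direction $d$. These are edges, stubs, or segments in earlier boxes $T$. Our segment lies in $\partial C'$, and so misses the earlier boxes. It has $x_1\equiv\nu_{t'}$, and so misses the other layers. It meets layer $t'$ only at its two ends, which are interior to edges of $C'$.

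The new segments from lower and upper corners lie in different hyperplanes $x_d=\text{const}$. They meet $T$ only in its edges of direction 1, which the tree in $T$ touches only at corners. None of the added segments meets $Z$ or another stub, so the procedure can continue.

At the end, the relative interiors of all segments are disjoint and contain no nodes. Each end of a segment is a node or is interior to the next segment of the construction, and following ends leads to nodes in finitely many steps.

*Defining the functions.* There is therefore a unique function $\hat v$ on the segments that is affine on each of them and equals the translated $v_t$ at the nodes. Trees reproduce multilinear functions. Hence, as $\nu\to0$, the value at a free end corresponding to the exit $y$ tends to
$$\pi v_{t'}(y)+(1-\pi)v_{t''}(y)\ge v_t(y).$$
At a node outside the balls $B(z^*,\rho)$, the weighted sum of the outgoing slopes thus has a limit of at least $\tau L_av_t\ge2\eta\tau$. Only finitely many nodes have stubs, so we can fix $\nu$ for which all these sums are positive, for all three families.

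Choose $\tau'$ so that all ends of segments lie in $\tau'\mathbb Z^d$. Keep the weights at the nodes. Inside a segment of direction $j$, put $\hat a=e_j$. On $Z$ put $\hat v=I_\tau v_*$, which agrees with the values already defined. At the remaining points of $Z$, take $\hat a=e_j$ with $x_j\notin\tau\mathbb Z$.

Finitely many lattice points are left. There we put $\hat a=\mathbf 1$ and define $\hat v$ by solving $L_{\hat a}\hat v=0$, with the values already assigned as boundary data. $\Box$

We now smooth these functions, so that they can be used on every fine lattice with one ellipticity constant.

**Lemma 4.4.** *For every $\eta>0$ there are smooth functions $V^+,V^-,V$ on $\mathbb R^d$, a smooth convex function $\Phi$ with $0\le\Phi\le\eta$ for $|x|\le3\ell_3$, and $\lambda>0$, such that:*

*(a) $V^\pm=\pm u_*+\Phi$ and $V=F_*+\Phi$ near $\bar O$;*

*(b) for each $x\notin O$ there is $a(x)\in[\lambda,1]^d$ with $\sum_ja_j(x)\partial_j^2X(x)\ge\lambda$ for all $X\in\{V^+,V^-,V\}$.*

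**Proof.** We may assume $\eta\le1$. Constants $C_s$ below depend only on $s$ and $d$. Fix a smooth $\chi$ with $0\le\chi\le1$ that vanishes near $\bar O$ and has $\operatorname{supp}(1-\chi)\subset\operatorname{int}Z$. We choose $\tau$ small, then apply Lemma 4.3, and then choose $\delta$ small. For each family in (4.3) put
$$\bar v=S_\delta I_{\tau'}\hat v,\qquad X=(1-\chi)v_*+\chi\bar v+\sum_jg(x_j),$$
where $g(0)=g'(0)=0$ and $g''=\eta(1+\omega_\tau+\omega_{\tau'})$.

Then (a) holds with $\Phi=\eta|x|^2+\sum_jg(x_j)$. Both $\omega_\tau$ and $\omega_{\tau'}$ have integral one over every unit interval, so $0\le\Phi\le C_s\eta$ for $|x|\le3\ell_3$. Starting with a smaller $\eta$ removes the factor $C_s$.

For $x\notin O$ we find weights $a\ge0$ with $\sum_ja_j\partial_j^2X>0$ for all three functions.

First let $x\in\operatorname{supp}(1-\chi)$. Near $x$ we have $\bar v=S_\delta I_\tau v_*$, so $\bar v-v_*$ and its gradient are bounded by $C_s\tau$. Put $\omega_j=1-\chi+\chi\omega_\tau(x_j)$. For small $\tau$, Lemma 2.4 gives
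$$\partial_j^2X\ge\omega_j\partial_j^2v_*+(\eta-C_s\tau)(1+\omega_\tau(x_j))>\omega_j\partial_j^2v_*.$$
If some $\omega_j$ vanishes, take $a=e_j$. Otherwise take $a_j=1/\omega_j$ and use $\sum_j\partial_j^2v_*\ge0$.

Next let $\chi=1$ near $x$, and put $\omega_j=\omega_{\tau'}(x_j)$. If some $\omega_j$ vanishes, then $\partial_j^2X\ge\eta$, and we take $a=e_j$. Otherwise there is $p\in\tau'\mathbb Z^d$ with $|p-x|_\infty<\delta$. The complement of $O$ is bounded, so for small $\delta$ Lemma 2.4 gives $\partial_j^2X>\omega_j\Delta_j\hat v(p)$ at all such points. Take $a_j=\hat a_j(p)/\omega_j$.

The inequalities obtained are strict. They remain true if we make the weights slightly positive, and they persist near $x$. Compactness of the complement of $O$ gives (b). $\Box$

### 4.4 Proof of Lemma 4.1

Let $(a^0,u^0)$ be an amplifier of radius $R$. We work on $\kappa\mathbb Z^d$ with $\kappa=\rho/R$; this lattice contains all the points $z^*$. We first choose $\eta$ small and then $R_0$ large, both depending only on $s$ and $d$.

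*Step 1: the surrounding weights.* Use the weights of Lemma 4.4 outside $O$, and $a=\mathbf 1$ in $O$. For large $R$ and $|x|<2\ell_3$, we have $L_aV^\pm\ge0$, and
$$L_aV\ge0\quad\text{outside the balls }B(z^*,\rho). \tag{4.4}$$
Solve $L_a\bar u=0$ for $|x|<2\ell_3$, with $\bar u=u_*$ elsewhere. The maximum principle gives $V^\pm\mp\bar u\le\eta$ for $|x|<2\ell_3$. Hence $|\bar u-u_*|\le\eta$ on $O$.

Fix a smooth $\zeta$, supported in $O$, that equals one on the balls $B(z^*,4\rho)$ and for $|x|\ge0.9\ell_3$. Put $u=\bar u+\zeta(u_*-\bar u)$. Then $L_au=0$ at every point on whose stencil $\zeta$ is identically zero or identically one.

The other points lie in a fixed compact subset of $O\cap B(0,\ell_3)$, outside the balls $B(z^*,3\rho)$. There Lemma 2.3 gives $\Delta_ju=\Delta_ju_*+O(\eta)$, with a constant depending only on $s$ and $d$. Since $\Delta_1u_*\in\{2,2\mu\}$, we can restore $L_au=0$ by changing $a_1$ from $1$ to $1+O(\eta)$. On this compact set the Laplacian of $F_*$ has a positive lower bound, and $\Phi$ is convex. So (4.4) is preserved if $\eta$ is small. Put $\Lambda_0=\max\{2,1/\lambda\}$.

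*Step 2: inserting the amplifier.* On each ball $B(z^*,3\rho)$ replace $(a,u)$ by
$$a^0\big((x-z^*)/\kappa\big),\qquad i(z)+\kappa^2u^0\big((x-z^*)/\kappa\big).$$
This changes nothing outside $B(z^*,\rho)$ and preserves $L_au=0$. For $|x|\ge\ell_3$ we have $(a,u)=(\mathbf 1,\mu U)$. Rescaling to $\mathbb Z^d$ and dividing $u$ by $\mu\kappa^2$ therefore gives an amplifier of ratio $\Lambda_0$ and radius $KR$, where $K=\ell_3/\rho\le C_0s^{d+1/2}$.

*Step 3: the gain.* Let $v^0$ satisfy (4.1) for $(a^0,u^0)$. Put
$$C_1=\sup|w|,\qquad\sigma=\min\Big\{\frac1{4J},\frac{\gamma\rho^2}{4C_1}\Big\}.$$
On $B(z^*,3\rho)$, with $i=i(z)$, we can write $V=-2iu_*+A_z+w(x-z^*)$, where $A_z$ is convex. On this ball define
$$v_1=(1-2i\sigma)u+\sigma\big(A_z+w(x-z^*)\big),$$
$$v_2=(1-2i\sigma)\big(i+\kappa^2v^0((x-z^*)/\kappa)\big)+\sigma(A_z-C_1).$$
Elsewhere put $v_1=u+\sigma V$. The two formulas for $v_1$ agree when $|x-z^*|\ge\rho$.

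We have $L_av_1\ge0$ at all points with $|x|<2\ell_3$ outside the balls $B(z^*,\rho)$. Near these balls this follows from $L_au=0$, $a=\mathbf 1$ and the discrete subharmonicity of $w$. Elsewhere it follows from (4.4). Since $1-2i\sigma\ge1/2$, we also have $L_a^\epsilon v_2\ge0$ on $B(z^*,2\rho)$. Moreover,
$$v_2-v_1\ge\tfrac12\gamma\rho^2-2\sigma C_1\ge0\ \ \text{on }B(z^*,\rho),\qquad v_2\le v_1\ \ \text{for }2\rho\le|x-z^*|<3\rho.$$
Let $v_3=\max\{v_1,v_2\}$ on the balls $B(z^*,3\rho)$, and $v_3=v_1$ elsewhere. It follows that $L_a^\epsilon v_3\ge0$ for all $|x|<2\ell_3$.

For $|x|\ge\ell_3$ we have $v_3-u=\sigma(f(|x|)+\Phi)$, where $f$ is the decreasing radial profile of $F_*$. Since $\ell_3/\ell$ depends only on $d$,
$$f(3\ell_3/2)-f(2\ell_3)=2c_1J^2\quad\text{with }c_1=c_1(d)>0.$$
We may assume $\eta\le c_1J^2$. Then $v_4=v_3-\sigma(f(2\ell_3)+\eta)$ satisfies
$$v_4\le u\ \ (2\ell_3\le|x|\le3\ell_3),\qquad v_4\ge u+c_1\sigma J^2\ \ (\ell_3\le|x|\le3\ell_3/2).$$
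Replace $v_4$ by $u$ for $|x|\ge2\ell_3$, and by $\max\{v_4,u+c_1\sigma J^2\}$ for $|x|\le\ell_3$. Both changes preserve $L^\epsilon_av_4\ge0$ for $|x|<2\ell_3$. After rescaling, the new amplifier has $\epsilon$-gain
$$\frac{c_1\sigma J^2}{\mu\ell_3^2}=\frac{3c_1}{100d^2}\,\sigma J\ge c_0\min\{1,s^d\gamma\},$$
because $\rho$ and $C_1$ depend only on $d$. $\Box$

### 4.5 Proof of Theorem 4.1

Since $\theta(d+\frac12)<d$, we can fix $s$ so large that $c_0s^d\ge K^\theta$. The pair $(\mathbf 1,U)$ is an amplifier of radius $R_0$. The function $v=U+(\epsilon/d)(4R_0^2-|x|^2)_+$ shows that it has $\epsilon$-gain $\epsilon/d$. By Lemma 4.1 and induction, there are amplifiers of ratio $\Lambda_0$ and radii $R_m=K^mR_0$ whose $\epsilon$-gain, for every $0<\epsilon<1$, is
$$\min\{c_0,K^{m\theta}\epsilon/d\}. \tag{4.5}$$

We place one of them in the unit cube. Let $u_0$ solve $-\sum_j\Delta_ju_0=1$ in $\Omega_h$ with zero boundary values. Put $x^0=h\lfloor N/2\rfloor\mathbf 1$ and $Q=-|x-x^0|^2/(2d)$. The function $u_0-Q$ is bounded, discrete harmonic and symmetric in the coordinates. Hence $\Delta_j(u_0-Q)(x^0)=0$ for all $j$.

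Choose $P$ in the span of $1$, $x_j$ and $x_jx_l$ $(j\ne l)$ so that $E=u_0-Q-P$, $\nabla_{e_j}E$ and $\nabla_{e_j}\nabla_{e_l}E$ $(j\ne l)$ vanish at $x^0$. By Lemma 2.3, the third differences of $E$ are bounded near $x^0$. So, for small $r_0$ and $h\le r_0$, its differences of order $m\le2$ are $O(r_0^{3-m})$ on $B(x^0,5r_0)$.

Take a smooth cutoff $\zeta$ at scale $r_0$, equal to one on $B(x^0,3r_0)$ and supported in $B(x^0,4r_0)$. Then
$$u=u_0-\zeta E+r_0\zeta\,U(x-x^0)$$
satisfies $\sum_j\Delta_ju=-1+O(r_0)$. Fix $r_0=r_0(d)$ so small that the weights $a_j=-1/\sum_l\Delta_lu$ lie in $[\frac12,2]$. Now $L_au=-1$, and $u=Q+P+r_0U(x-x^0)$ on $B(x^0,3r_0)$.

For small $h$, let $R=R_m$ be the largest of our radii with $Rh\le r_0$. Let $(a^m,u^m)$ be its amplifier, with weights normalized by $\sum_ja^m_j=d$. On $B(x^0,Rh)$ replace $a$ and $u$ by
$$a^m\big((x-x^0)/h\big),\qquad Q+P+r_0h^2u^m\big((x-x^0)/h\big).$$
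Since $\Delta_jP=0$ and $\Delta_jQ=-1/d$, we still have $L_au=-1$. Thus $u=M^{-1}e$ for $M=-L_a$.

Let $\gamma$ be the gain (4.5) for $\epsilon/2$, and let $v$ be the corresponding function in (4.1). Put $\bar v=r_0h^2v((x-x^0)/h)$ and
$$\tilde a_j=a_j\,\frac{1+\frac\epsilon2\operatorname{sign}\Delta_j\bar v}{1+\frac\epsilon2}\quad\text{on }B(x^0,2Rh),\qquad\tilde a_j=a_j\quad\text{elsewhere}.$$
Then $(1-\epsilon)a_j\le\tilde a_j\le a_j$. Both matrices belong to $\mathcal M_h(\Lambda)$ with $\Lambda=2\max\{\Lambda_0,d\}$.

Let $\tilde u=\tilde M^{-1}e$. On $B(x^0,2Rh)$ we have $L_{\tilde a}(Q+P+\bar v)\ge-1=L_{\tilde a}\tilde u$. At the neighboring lattice points outside this ball, $Q+P+\bar v=u$. The maximum principle gives
$$u(x^0)+r_0\gamma(Rh)^2-\tilde u(x^0)\le\|u-\tilde u\|.$$
Hence $2\|u-\tilde u\|\ge r_0\gamma(Rh)^2$. Since $Rh>r_0/K$ and $K^m>r_0/(KR_0h)$, the theorem follows. $\Box$

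## 5 Examples

The two examples below are worked out analytically.

**Example 5.1.** Consider the HJB equation of Example 5.3 in [16]. Mapping its rectangle onto the unit square and using the five-point scheme gives $q_0=q_1=-e$ and
$$M_0=-0.0005\Delta_1-0.001\Delta_2+20I,\qquad M_1=-0.00025\Delta_1-0.001\Delta_2+10I.$$
For $N\ge4$, the bound for diagonally dominant blocks in [16, Corollary 4.1] is $2\eta/(1-\eta)$ with $\eta=\epsilon(2+0.0008h^{-2})$. It ceases to apply on fine meshes.

Now let each coefficient and each entry of $\mathbf q$ have an arbitrary relative error of at most $\epsilon\le1/2$ at each grid point. Theorems 3.1 and 3.3 give $\|u-\tilde u\|\le C\epsilon$. Also $u\ge M_0^{-1}e\ge\zeta/C$ for a fixed smooth bump function $\zeta$, because $\|M_0\zeta\|\le C$. Therefore
$$\frac{\|u-\tilde u\|}{\|u\|}\le C\epsilon\qquad\text{for all }h.$$
This uses the form (1.2) of the perturbed blocks. It does not cover the general matrix perturbations allowed in [16].

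**Example 5.2.** For the $(2d+1)$-point scheme, Table 1 lists the order of the factor that multiplies $\epsilon\|\mathbf q\|$ in each bound.

| $d$ | Lemma 1.1 | Remark 3.1 | Theorems 3.1–3.3 |
|---|---|---|---|
| 2 | $h^{-2}$ | $h^{-1}$ | $1$ |
| 3 | $h^{-2}$ | $h^{-1}$ | $h^{-6/7}$ |
| 4 | $h^{-2}$ | $h^{-1}$ | $h^{-8/9}$ |

*Table 1: Mesh dependence of the perturbation bounds.*

For the seven-point scheme with fixed $\Lambda$ and bounded $\mathbf q$, coefficient errors of size $o(h^{6/7})$ have a vanishing effect as $h\to0$. For each $\theta<6/7$, Theorem 4.1 gives a $\Lambda$ for which errors of size $h^\theta$ need not have a vanishing effect.

## 6 Conclusion

We have bounded the effect of coefficient errors on the EVLCP from uniformly elliptic HJB schemes of the form (1.2), with no continuity assumption on the coefficients. The bound is independent of the mesh for the five-point scheme and grows at most like $h^{-2d/(2d+1)}$ in general. For $d\ge3$, no smaller exponent works for all ellipticity constants.

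In the lower bound, the coefficients depend on $h$ and the ellipticity constant depends on $\theta$. We have not determined the best exponent for a prescribed $\Lambda$, or for wider stencils in the plane.
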